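# DILATE: Byzantine-Resilient Large-Margin Learning with Quadratically Less Data per Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

A server learns a classifier from $n$ workers, $s$ of which are Byzantine. Each correct worker contributes $O(m)$ independent examples, and $N=nm$. For data in the unit ball that are linearly separable with margin $\gamma$, the optimal error without faults is of order $\min\{1,1/(\gamma^2N)\}$. When a constant fraction of the workers is Byzantine, published guarantees for robust gradient aggregation need $m\gtrsim1/\gamma^2$, which is enough for each worker to learn alone.

We propose DILATE, in which a worker's gradient stretches the geometry used by later workers instead of being added to a model. For every such distribution and every $s<n/2$, its adaptive version has expected error
$$O\!\left(\frac{1/\gamma^2+s/\gamma+(s+1)\ln N}{N}\right).$$
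It trains $O(n\log n)$ support vector machines and knows neither $s$ nor $\gamma$. The adversary may see everything except examples not yet drawn. The fault-free rate is thus attained, up to a constant factor, when $s\le1/\gamma$ and $\ln N\le1/\gamma$. With $n\ge1/\gamma$ workers, $\tilde O(1/\gamma)$ examples per worker give any constant accuracy. By contrast, SGD with the usual coordinate-wise rules, tuned for $f$ faults, has worst-case error $\Omega(\min\{1,f/(\gamma^2N)\})$ even when no fault occurs. We also bound the truncated risk of linear predictors for convex Lipschitz losses, and treat adversaries that know all data in advance and control at most $n/8$ workers.

**2012 ACM Subject Classification** Theory of computation → Sample complexity and generalization bounds; Security and privacy → Distributed systems security

**Keywords and phrases** Byzantine failures, Large-margin classification, Untrusted batches

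## 1 Introduction

Learning from many workers is worthwhile because together they hold more data than any one of them. A defense against Byzantine workers should preserve this benefit.

Boussetta et al. [3] made this requirement central when they designed AKSEL. They asked for a *gradient aggregation rule* (GAR) that tolerates any minority of faulty workers and still reaches the *top accuracy* of fault-free training. They also wanted its performance to depend on the actual number $s$ of faults rather than on the tolerated number $f$. In their experiments without faults, *full* rules, which combine whole gradients, reached top accuracy, and *blended* rules, which treat each coordinate separately, did not. Their theory, however, concerns gradient error and convergence rather than accuracy.

Bounds on gradient error leave a gap. Suppose that the data have margin $\gamma$ and that each worker has $m$ examples. The gradient of the hinge loss at the origin can have norm $\gamma$. A constant fraction of Byzantine workers forces a worst-case error of order $1/\sqrt m$ on any estimate of a gradient, however large $n$ is [1, 28]. Such bounds are therefore silent until $m\gtrsim1/\gamma^2$, and at that point a single worker can learn the classifier.

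We show that accuracy is easier to protect than gradients. A minority of up to $1/\gamma$ Byzantine workers changes the optimal error rate by at most a logarithmic factor, and this rate is reached efficiently without identifying anyone.

**Related work.** For general convex losses with bounded gradient noise and a domain of radius $B$, ByzantineSGD [1] has excess risk $\tilde O(B/\sqrt N+(s/n)B/\sqrt m)$, which is essentially optimal in that generality. The hinge loss at margin $\gamma$ corresponds to $B=1/\gamma$. Worker momentum [13], spectral filtering [29] and acceleration [23] retain a term that does not decrease with $n$ when $s/n$ is constant. Filtering helps when the gradient covariance has small spectral norm, which a margin does not imply. MeritFed [25] learns aggregation weights from a trusted client.

Learning from untrusted sources can be much cheaper if computation is ignored. Jain and Orlitsky [11] treat VC classes, with an efficient classifier for unions of intervals. Qiao [18] searches over subsets of users, and Christiano [6] enumerates a set of experts. The bound of Konstantinov et al. [14] retains $s/n$ times the error of a single source. Efficient methods for regression from batches [7], and for halfspaces under a constant rate of malicious noise [22], make further distributional assumptions. Without them, the best noise rate known to us for learning margin halfspaces to error $\varepsilon$ is $\varepsilon\gamma$, up to logarithms [19, 16]. A Byzantine worker controls a whole batch, so this result alone tolerates only a fraction $\varepsilon\gamma$ of the workers.

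Several of our tools have precedents. Rank-one changes of metric go back to Shor [24] and appear in the rescaled Perceptron [8]. Determinants measure complexity in the second-order Perceptron [5]. Passing a growing representation from task to task is the idea of lifelong learning [2]. Closest in spirit, Charikar, Steinhardt and Valiant [4] fit one model per source inside a shared ellipsoid, and Section 5.5 uses a program of their type. Their analysis, like that of trace-norm multitask learning [17], depends on a spectral norm that can be of order one here. Shamir and Shalev-Shwartz [21] used bounded losses to obtain distribution-free trace-norm bounds for matrix completion.

**Table 1** Examples per correct worker for a small constant error, with $s=f=n/8$. Constants and logarithms are omitted.

| Method | Examples per worker | Computation |
|---|---|---|
| Benchmark without faults | $1+1/(n\gamma^2)$ | efficient |
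| Blended GARs (Theorem 17) | at least $1/\gamma^2$ | efficient |
| Robust gradient methods, published bounds | $1/\gamma^2$ | efficient |
| Search for $n-f$ jointly separable batches | $1+1/(n\gamma^2)$ | exponential |
| DILATE (Corollary 12) | $1/\gamma+1/(n\gamma^2)$ | efficient |

**Contributions.** Our results concern linear predictors on data in the unit ball. The first three assume that the adversary cannot foresee examples.

- With any number of Byzantine workers, and possibly different distributions sharing a margin-$\gamma$ separator, the $h$ correct workers obtain models of average expected error at most $12/(\gamma^2hm)+2n/m$. Each sends two vectors (Theorem 9).
- With a common distribution and any $s<n/2$, the server obtains the bound of the abstract. For non-separable data, a constant times the hinge risk is added (Theorem 11). Workers upload their examples in this version.
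- For convex Lipschitz losses and a constant fraction $s/n<1/2$, the excess truncated risk has a Byzantine term $\tilde O(\sqrt{B/m})$ in place of $B/\sqrt m$ (Theorem 14).
- For separable data with $\gamma$ and $f\le n/8$ known, the bound of the abstract holds with $f$ in place of $s$, up to logarithms, even if the adversary knows all data in advance (Theorem 15).
- Blended rules cannot achieve these rates, and foresight of all data rules them out at $n=2s+1$ (Theorem 17).

**Outline.** Sections 2 and 3 give the model and background. Section 4 describes DILATE and Section 5 states its guarantees. Section 6 gives lower bounds and Section 7 concludes. All proofs are in the appendix.

## 2 Model

### 2.1 Distributed classification

An example is a pair $(x,y)\in\mathbb R^d\times\{-1,1\}$, and we write $z=yx$. The error and the hinge risk of a model $w\in\mathbb R^d$ are
$$\operatorname{err}(w)=\Pr[\langle w,z\rangle\le0],\qquad F(w)=\mathbb E\,(1-\langle w,z\rangle)_+ .$$
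The server communicates with $n$ workers in synchronous rounds. Each correct worker draws at most two batches of $m$ examples, and $N=nm\ge2$. The letter $C$ denotes universal constants.

### 2.2 Adversary

A set of $s$ Byzantine workers is fixed before the execution. The other workers form the set $H$, of size $h=n-s$. Byzantine workers collude and have unlimited computing power. They know the distribution, the algorithm, and every example and message up to and including the current round. Missing or malformed messages are replaced by zeros.

### 2.3 Assumptions

Assumptions 1–3 are in force unless stated otherwise.

▶ **Assumption 1** (Breakdown point). $n>2s$.

▶ **Assumption 2** (Bounded features). *The examples of correct workers are drawn independently from a distribution $P$ with $\|x\|\le1$.*

▶ **Assumption 3** (Fresh batches). *A batch drawn in a given round is independent of everything that precedes that round.*

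▶ **Assumption 4** (Margin; used only where named). *Some $u$ with $\|u\|\le1/\gamma$ satisfies $\langle u,z\rangle\ge1$ almost surely. In particular $F(u)=0$.*

Assumption 3 is the usual one for SGD with independent mini-batches. Section 5.5 removes it for $s\le n/8$.

## 3 Preliminaries

### 3.1 Support vector machines in a given metric

For a symmetric matrix $K\succeq I$, let $\|w\|_K^2=w^\top K^{-1}w$. For a batch $Z=(z_1,\dots,z_m)$, define
$$\operatorname{SVM}_K(Z)=\arg\min_w\ \tfrac12\|w\|_K^2+\sum_{l}(1-\langle w,z_l\rangle)_+ .$$
The minimizer $w$ is unique. It is characterized by the existence of $\alpha\in[0,1]^m$ such that
$$g:=K^{-1}w=\sum_l\alpha_lz_l,\qquad \alpha_l=\begin{cases}0&\text{if }\langle w,z_l\rangle>1,\\1&\text{if }\langle w,z_l\rangle<1.\end{cases}\tag{1}$$
Thus $-g$ is a subgradient at $w$ of the total hinge loss of the batch.

### 3.2 Concentration of empirical errors

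The next lemma follows from Hoeffding's relative-entropy bound [10, Theorem 1] and the inequality $\operatorname{kl}(q\|e)\ge(\sqrt q-\sqrt e)^2$.

▶ **Lemma 5.** *Let $X$ be the average of $T$ independent $[0,1]$-valued variables of mean $e$. For every $\Lambda>0$, $\Pr[\,|\sqrt X-\sqrt e|>\sqrt{\Lambda/T}\,]\le2\exp(-\Lambda)$.*

## 4 The DILATE Algorithm

### 4.1 DILATE

**Algorithm 1** DILATE with parameter $\delta\in(0,1]$.

1. Set $K_1=I$.
2. In round $i=1,\dots,n$:
   - The server sends $K_i$ to worker $i$, which draws a batch $Z_i$.
   - The worker returns $g_i=K_i^{-1}\operatorname{SVM}_{K_i}(Z_i)$. It also returns a *candidate* $\tilde w_i$, the value of $\operatorname{SVM}_{K_i}$ on $Z_i$ without its last example.
   - The server sets $K_{i+1}=K_i$ if $g_i=0$, and otherwise
$$K_{i+1}=K_i+\delta\,\frac{(K_ig_i)(K_ig_i)^\top}{g_i^\top K_ig_i}.$$

One further round selects a candidate. As in AKSEL, the server averages the reports that lie near a median. Here the reports are scalars.

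**Algorithm 2** VOTE on a list $\mathcal W$ of candidates.

1. Every worker $i$ draws a new batch and reports the empirical error $X_i(w)\in[0,1]$ of each $w\in\mathcal W$.
2. Let $\Lambda=\ln(2(n+1)N|\mathcal W|)$. For each $w$, keep the workers whose $\sqrt{X_i(w)}$ is within $2\sqrt{\Lambda/m}$ of a middle order statistic of these $n$ numbers. Let $S(w)$ be the average of their reports $X_i(w)$.
3. Output a candidate $\hat w$ that minimizes $S$.

To benefit from a small $s$, we merge workers into groups and try all scales.

**Algorithm 3** Adaptive DILATE.

1. In round $i=1,\dots,n$, worker $i$ draws a batch and uploads it.
2. For every power of two $b\in[1,n]$ and every power of two $\delta\in[1/(4n),1]$, the server forms $\lfloor n/b\rfloor$ groups of $b$ consecutive workers. It simulates Algorithm 1, treating each group as one worker with $bm$ examples.
3. Run VOTE on all the candidates obtained.

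### 4.2 Rationale

When gradients are added, a Byzantine worker can cancel a correct one by sending the opposite vector. In DILATE, $g$ and $-g$ have the same effect. Every update increases $K$, so the norm $\|u\|_K$ of a good model $u$ can only decrease, whatever is sent.

A Byzantine worker can still make useless directions cheap, which encourages later workers to overfit. We show that $\ln\det K$ controls this overfitting. Each message multiplies $\det K$ by at most $1+\delta$, regardless of its length and direction.

Finally, a correct worker makes progress in either of two ways. If its batch is easy to fit in the current metric, its candidate is accurate. If not, its gradient is well aligned with $u$, and $\|u\|_K^2$ drops. The total drop is at most $\|u\|^2$, so the correct workers pay this cost once between them.

### 4.3 Complexity

The matrix $K_i$ is stored and transmitted as the identity plus fewer than $n$ rank-one terms. A round of Algorithm 1 therefore takes $O(nd)$ arithmetic operations at the server. The worker solves two convex quadratic programs whose duals have at most $m$ variables. VOTE takes $O(n)$ operations per candidate at the server. Algorithm 3 solves $O(n\log n)$ quadratic programs with at most $N$ dual variables each. We assume exact arithmetic and exact solutions of convex programs.

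## 5 Theoretical Guarantees of DILATE

### 5.1 Bounded damage and shared progress

Fix $u\in\mathbb R^d$. Define the *gain* of round $i$ as $c_i=\langle u,g_i\rangle^2/(g_i^\top K_ig_i)$, with $c_i=0$ if $g_i=0$.

▶ **Lemma 6.** *For arbitrary vectors $g_1,\dots,g_n$, we have $K_i\succeq I$, $\ln\det K_i\le\delta n$, and $\sum_{i=1}^nc_i\le2\|u\|^2/\delta$.*

▶ **Lemma 7.** *If worker $i$ is correct, its multipliers in (1) satisfy $\sum_l\alpha_l\le c_i+2\sum_{z\in Z_i}(1-\langle u,z\rangle)_+$.*

### 5.2 Generalization in a corrupted metric

An index $j$ is a *leave-one-out mistake* if the machine trained without $z_j$ gives $z_j$ a nonpositive score. The classical radius–margin bounds [12, 26] count these mistakes in terms of $\sum_l\alpha_l\,z_l^\top Kz_l$. The adversary can make $z^\top Kz$ exponential in $s$. The following lemma replaces this factor by an additive term.

▶ **Lemma 8.** *Let $K\succeq I$ and $\|z_l\|\le1$ for all $l$. The number of leave-one-out mistakes of $\operatorname{SVM}_K$ on $Z$ is at most $6\sum_l\alpha_l+2\ln\det K$.*

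▶ **Theorem 9.** *Let $h\ge1$, without Assumption 1. Allow each correct worker its own distribution with $\|x\|\le1$, with error $\operatorname{err}_i$ and hinge risk $F_i$. For every $u$, Algorithm 1 satisfies*
$$\frac1h\sum_{i\in H}\mathbb E\operatorname{err}_i(\tilde w_i)\le\frac{12}h\sum_{i\in H}F_i(u)+\frac{12\|u\|^2}{\delta hm}+\frac{2\delta n}{m}.$$

### 5.3 Top accuracy and graceful degradation

▶ **Lemma 10.** *Run VOTE with any $[0,1]$-valued loss, of risk $e(\cdot)$, and let $\beta=2(1+9s)\Lambda/N$. With probability at least $1-1/N$,*
$$\sqrt{e(\hat w)}\le\min_{w\in\mathcal W}\sqrt{e(w)}+2\sqrt\beta .$$

▶ **Theorem 11.** *For every $u\in\mathbb R^d$, Algorithm 3 satisfies*
$$\mathbb E\operatorname{err}(\hat w)\le C\left(F(u)+\frac{\|u\|^2+s\|u\|+(s+1)\ln N}{N}\right).$$
*Algorithm 1 with $\delta=1$, followed by VOTE, satisfies the same bound with $n^2$ in place of $s\|u\|$.*

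Taking $u$ from Assumption 4 gives the following.

▶ **Corollary 12.** *Under Assumption 4, Algorithm 3 has expected error at most $\varepsilon$ whenever*
$$m\ge\frac C\varepsilon\left(\frac1{n\gamma^2}+\frac{s}{n\gamma}+\frac{(s+1)\ln N}{n}\right).$$
*If $s\le1/\gamma$ and $\ln N\le1/\gamma$, its expected error is at most $C/(\gamma^2N)$.*

The second statement includes $n=2s+1$. It matches the lower bound that holds without faults (Theorem 17(i)).

### 5.4 Convex Lipschitz losses

In this subsection labels are arbitrary, and $\ell(p,y)\ge0$ is convex and $1$-Lipschitz in $p$. Write
$$L(w)=\mathbb E\,\ell(\langle w,x\rangle,y),\qquad \bar L(w)=\mathbb E\min\{\ell(\langle w,x\rangle,y),2\}.$$
For the hinge loss, and for the absolute loss with $|y|\le1$, the truncated risk $\bar L(w)$ bounds the ordinary risk of the prediction clipped to $[-1,1]$.

▶ **Lemma 13.** *Fix $K\succeq I$, and let $\bar L_M$ be the empirical version of $\bar L$ on $M$ independent examples. Then*
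$$\mathbb E\sup_w\Big[\sqrt M\big(\bar L(w)-\bar L_M(w)\big)-7\|w\|_K\Big]\le9+\sqrt{3\ln\det K}.$$

Given $B\ge1$, modify Algorithm 3 as follows. The candidate $w$ of a group minimizes $\frac12\|w\|_K^2+\eta\sum\ell(\langle w,x\rangle,y)$, where the sum is over all its examples and $\eta=B/\sqrt{\delta N}$. The update uses $g=K^{-1}w$. VOTE uses the loss $\min\{\ell,2\}/2$.

▶ **Theorem 14.** *This algorithm satisfies*
$$\mathbb E\,\bar L(\hat w)\le\inf_{\|u\|\le B}L(u)+C\sqrt{\frac{B^2+sB+(s+1)\ln N}{N}} .$$

### 5.5 Adversaries that know the data in advance

Suppose that $\gamma$ and a bound $f\ge\max\{s,1\}$ are known, with $n\ge8f$. Each worker uploads one batch. The server forms $k=8f$ groups of $\lfloor n/k\rfloor$ workers, with pooled batches $Z_1,\dots,Z_k$. It learns all models and their common metric at once, through the semidefinite program
$$\max\sum_{i=1}^kp_i\quad\text{s.t.}\quad 0\le p_i\le1,\quad\langle w_i,z\rangle\ge p_i\ \ (z\in Z_i),\quad w_iw_i^\top\preceq Y,\quad\operatorname{tr}Y\le\gamma^{-2}.\tag{2}$$

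▶ **Theorem 15.** *Under Assumptions 2 and 4, even if the Byzantine batches depend on all correct ones, the majority vote of $w_1,\dots,w_k$ has expected error at most*
$$C\,\frac{\gamma^{-2}\ln^2N+f\gamma^{-1}\ln N}{N}.$$

## 6 Lower Bounds

▶ **Definition 16.** *A method is* $f$-blended *if it satisfies three conditions. Its model is a linear combination of outputs of its aggregation rule. Each correct worker sends linear combinations of its own feature vectors. The rule outputs $0$ in every coordinate where at least $n-f$ of its inputs are $0$.*

This covers SGD started at the origin with the coordinate-wise median, the trimmed mean [28], MeaMed or Phocas [27], tuned for $f<n/2$ faults. The number of rounds, the step sizes and worker momentum are unrestricted. A zero score may be resolved by a fixed label or a coin.

▶ **Theorem 17.** *Let $\gamma\le1/2$ and $d\ge\gamma^{-2}$. In the worst case over distributions satisfying Assumptions 2 and 4, and over adversaries, the expected error is at least:*

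1. *$\frac18\min\{1,\frac1{4\gamma^2N}\}$ for every algorithm, even with $s=0$;*
2. *$\frac18\min\{1,\frac{f+1}{4\gamma^2N}\}$ for every $f$-blended method, even with $s=0$;*
3. *$\frac1{16}\min\{1,\frac1{4\gamma^2m}\}$ for every algorithm, if $n=2s+1$ and the adversary knows all examples in advance.*

We refer to these parts as (i)–(iii). Part (i) is classical [9] and is included for comparison. Part (ii) supports the observation of [3]: blended methods pay for the faults they could tolerate, whether or not these occur. Part (iii) shows that Corollary 12 needs some restriction like Assumption 3.

## 7 Concluding Remarks

**Summary.** For large-margin linear classification with fresh batches, the benefit of pooling data survives any Byzantine minority of size up to $1/\gamma$, within a logarithmic factor. For any larger minority, $\tilde O(1/\gamma)$ examples per worker still give constant accuracy. The mechanism is an update that no message can undo and whose damage is measured by a determinant.

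**Discussion.** We do not prove that the term $s/\gamma$ is necessary for efficient algorithms, but there is a barrier to improving it. Cut a sample with malicious noise rate $c/m$ into batches of size $m$. For a small constant $c$, only a small fraction of the batches is corrupted, with high probability. A polynomial improvement on $m\approx1/(\gamma\varepsilon)$, with polynomially many workers, would therefore beat the noise tolerance of [19, 16] by a polynomial factor.

Our gain is in data per worker. Algorithm 1 visits the workers one after another, and we claim no gain in wall-clock time. A parallel version with the same accuracy, and an extension to models whose features are learned, remain open.

## A Proofs

### A.1 Proof of Lemma 6

Each update adds a positive semidefinite matrix, so $K_i\succeq I$. If $g_i\ne0$, the matrix determinant lemma and the Sherman–Morrison formula give
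$$\det K_{i+1}=(1+\delta)\det K_i,\qquad K_{i+1}^{-1}=K_i^{-1}-\frac\delta{1+\delta}\,\frac{g_ig_i^\top}{g_i^\top K_ig_i}.$$
The first identity gives $\ln\det K_i\le\delta n$. The second gives $\|u\|_{K_{i+1}}^2=\|u\|_{K_i}^2-\frac\delta{1+\delta}c_i$, which also holds when $g_i=0$. Summing over $i$ yields $\sum_ic_i\le(1+1/\delta)\|u\|^2\le2\|u\|^2/\delta$. ◀

### A.2 Proof of Lemma 7

Let $a=\sum_l\alpha_l$ and $\xi=\sum_l(1-\langle u,z_l\rangle)_+$. Since $0\le\alpha_l\le1$, we have $\langle u,g_i\rangle\ge a-\xi$. By (1), $\alpha_l>0$ implies $\langle w,z_l\rangle\le1$, so
$$g_i^\top K_ig_i=\langle w,g_i\rangle=\sum_l\alpha_l\langle w,z_l\rangle\le a.$$
Hence $a-\xi\le\langle u,g_i\rangle\le\sqrt{c_ia}\le(c_i+a)/2$. ◀

### A.3 Proof of Lemma 8

Let $w=\operatorname{SVM}_K(Z)$. If $\alpha_j=0$, removing $z_j$ leaves (1) valid and $\langle w,z_j\rangle\ge1$, so $j$ is not a mistake. The number of indices with $\alpha_j>1/2$ is at most twice the sum of their multipliers. Let $E$ be the set of mistakes with $0<\alpha_j\le1/2$, and let $k=|E|$. It suffices to show that
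$$k\le6\sum_{j\in E}\alpha_j+2\ln\det K.$$
Assume $k\ge1$. By (1), $\langle w,z_l\rangle=1$ for all $l\in E$.

*Step 1: one vector per mistake.* Fix $j\in E$. Let $w'$ be the solution without $z_j$, with multipliers $\alpha'_l$. Put $v=w'-w$ and $t_l=\langle v,z_l\rangle$, so that $t_j\le-1$. Subtract the two instances of (1) and take the inner product with $v$:
$$\|v\|_K^2=\sum_{l\ne j}(\alpha'_l-\alpha_l)t_l+\alpha_j|t_j|.$$
Every term of the sum is nonpositive, because a larger score cannot have a larger multiplier. For $l\in E\setminus\{j\}$ we can say more. If $t_l>0$, then $\alpha'_l=0$. If $t_l<0$, then $\alpha'_l=1$ and $1-\alpha_l\ge\alpha_l$. In both cases the term is at most $-\alpha_l|t_l|$. Therefore
$$\|v\|_K^2+\sum_{l\in E\setminus\{j\}}\alpha_l|t_l|\le\alpha_j|t_j|.$$
Since $|t_j|\ge1$, the vector $v_j=v/t_j$ satisfies
$$\langle v_j,z_j\rangle=1,\qquad\|v_j\|_K^2\le\alpha_j,\qquad\sum_{l\in E\setminus\{j\}}\alpha_l|\langle v_j,z_l\rangle|\le\alpha_j.\tag{3}$$

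*Step 2: a large determinant.* Let $V$ and $Z_E$ be the $k\times d$ matrices with rows $v_j$ and $z_j$ for $j\in E$. Write $VZ_E^\top=I+T$, and let $D=\operatorname{diag}(\alpha_j)_{j\in E}$. By (3), $T$ has zero diagonal and $D^{-1}TD$ has absolute row sums at most $1$. The complex eigenvalues $\nu_1,\dots,\nu_k$ of $T$ thus satisfy $|\nu_i|\le1$ and $\sum_i\nu_i=0$. For complex $|x|\le1/2$, the power series of the logarithm gives $\ln|1+x|\ge\operatorname{Re}x-|x|^2$. Hence
$$\ln|\det(I+VZ_E^\top)|=k\ln2+\sum_i\ln|1+\nu_i/2|\ge k(\ln2-\tfrac14).\tag{4}$$

*Step 3: an upper bound on the same determinant.* Consider the block matrices
$$A_1=\big[\,I,\ \sqrt3\,VK^{-1/2}\big],\qquad A_2=\big[\,I,\ Z_EK^{1/2}/\sqrt3\,\big],$$
for which $A_1A_2^\top=I+VZ_E^\top$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\det(A_1A_2^\top)^2\le\det(A_1A_1^\top)\det(A_2A_2^\top).$$
We use $\det(I+G)\le\exp(\operatorname{tr}G)$ for $G\succeq0$. By (3),
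$$\det(A_1A_1^\top)=\det(I+3VK^{-1}V^\top)\le\exp\Big(3\sum_{j\in E}\alpha_j\Big).$$
By Sylvester's identity, $K^{-1}\preceq I$ and $\|z_j\|\le1$,
$$\det(A_2A_2^\top)=\det K\cdot\det\big(K^{-1}+\tfrac13Z_E^\top Z_E\big)\le\det K\cdot\exp(k/3).$$
Together with (4), these give $k(2\ln2-\frac56)\le3\sum_{j\in E}\alpha_j+\ln\det K$. Since $2\ln2-\frac56>\frac12$, the claim follows. ◀

### A.4 Proof of Theorem 9

Let $i\in H$. The matrix $K_i$ is determined before round $i$. By Assumption 3, conditionally on $K_i$, the $m$ examples of $Z_i$ are independent and identically distributed. By symmetry, $m\,\mathbb E\operatorname{err}_i(\tilde w_i)$ equals the expected number of leave-one-out mistakes on $Z_i$. Lemmas 8, 7 and 6 give
$$m\,\mathbb E\operatorname{err}_i(\tilde w_i)\le6\,\mathbb Ec_i+12mF_i(u)+2\delta n.$$
Sum over $H$ and use $\sum_ic_i\le2\|u\|^2/\delta$, which holds in every execution. ◀

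### A.5 Proof of Lemma 10

Condition on $\mathcal W$, which is fixed before the new batches are drawn. Let $\rho=\sqrt{\Lambda/m}$, and let $X_H(w)$ be the average of the correct reports. By Lemma 5 and a union bound, with probability at least $1-1/N$, all $w\in\mathcal W$ and $i\in H$ satisfy
$$\big|\sqrt{X_i(w)}-\sqrt{e(w)}\big|\le\rho,\qquad\big|\sqrt{X_H(w)}-\sqrt{e(w)}\big|\le\rho/\sqrt h.$$

Fix $w$ and omit it from the notation. Since $h>n/2$, a middle order statistic lies between the smallest and largest correct values, hence within $\rho$ of $\sqrt e$. The set $J$ of kept workers therefore contains $H$, and $|\sqrt{X_i}-\sqrt e|\le3\rho$ for all $i\in J$.

Now $\sqrt S$ is the root mean square of a list consisting of $h$ copies of $\sqrt{X_H}$ and the values $\sqrt{X_i}$ for $i\in J\setminus H$. The triangle inequality gives
$$(\sqrt S-\sqrt e)^2\le\frac{\rho^2+9s\rho^2}{|J|}\le\frac{(1+9s)\Lambda}{hm}\le\beta.$$
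This holds for every candidate, and $\hat w$ minimizes $S$. ◀

### A.6 Proof of Theorem 11

If $\|u\|<1/2$, then $F(u)>1/2$ and there is nothing to prove. Assume $\|u\|\ge1/2$.

Let $b$ be the largest power of two with $b\le n/(2s+1)$. Put $k=\lfloor n/b\rfloor$ and $M=bm$. Call a group *clean* if all its members are correct, and let $k'\ge k-s$ be the number of clean groups. Then
$$2s+1\le k<4s+2,\qquad kM\ge N/2,\qquad k'M\ge N/4.\tag{5}$$
Let $\delta$ be the largest power of two with $\delta\le\min\{1,\|u\|/k\}$. Then $\delta\ge1/(4n)$, so Algorithm 3 tries the pair $(b,\delta)$. Also $1/\delta\le2(1+k/\|u\|)$.

In this run, the metric of a group depends only on batches uploaded before those of its members. It is therefore independent of the examples of a clean group, and Theorem 9 applies with $(k,k',M)$ in place of $(n,h,m)$. By (5),
$$\mathbb E\min_{w\in\mathcal W}\operatorname{err}(w)\le12F(u)+\frac{48\|u\|^2}{\delta N}+\frac{4\delta k^2}{N}\le12F(u)+\frac{96\|u\|^2+100k\|u\|}{N}.$$
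Moreover $k\|u\|\le4s\|u\|+4\|u\|^2$.

There are at most $2n(\log_2n+3)$ candidates, so $\Lambda\le C\ln N$. Lemma 10 gives
$$\mathbb E\operatorname{err}(\hat w)\le2\,\mathbb E\min_{w\in\mathcal W}\operatorname{err}(w)+8\beta+1/N,$$
which proves the first bound. The second follows in the same way from Theorem 9 with $\delta=1$, since $hm\ge N/2$ and $n/m=n^2/N$. ◀

### A.7 Proof of Lemma 13

*Covering.* For $\rho>0$, we cover $\{w:\|w\|_K\le\rho\}$ by at most $(\det K)^{3/2}$ Euclidean balls of radius $3\rho$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $K$ that are at least $2$, so that $2^r\le\det K$. The projection of the set on the span of their eigenvectors is an ellipsoid $\mathcal E$ with semi-axes $\rho\sqrt{\lambda_j}\ge\rho$.

Take a maximal subset of $\mathcal E$ with pairwise distances greater than $2\rho$. Within this span, the balls of radius $\rho$ around its points are disjoint and lie in $2\mathcal E$. Comparing volumes, it has at most $2^r\prod_{j\le r}\sqrt{\lambda_j}\le(\det K)^{3/2}$ points. The component of $w$ orthogonal to the span has norm at most $\sqrt2\rho$. Hence $w$ is within $\sqrt6\rho\le3\rho$ of one of these points.

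*Deviation.* For one such ball, let $G=\sup_w\sqrt M(\bar L(w)-\bar L_M(w))$. The truncated loss is $1$-Lipschitz and $\|x\|\le1$. Symmetrization and contraction [20, Chapter 26] give $\mathbb EG\le6\rho$. The loss takes values in $[0,2]$, so McDiarmid's inequality gives $\Pr[G>6\rho+t]\le\exp(-t^2/2)$.

For $\tau\ge0$, take $t=\rho+\sqrt{3\ln\det K}+\tau$. Apply a union bound over all balls and all integers $\rho\ge1$. The total probability is at most
$$\exp(-\tau^2/2)\sum_{\rho\ge1}\exp(-\rho^2/2)\le\exp(-\tau^2/2).$$
Outside this event, choosing $\rho=\lfloor\|w\|_K\rfloor+1$ for each $w$ bounds the supremum in the lemma by $7+\sqrt{3\ln\det K}+\tau$. Integrating the tail adds at most $\sqrt{\pi/2}<2$. ◀

### A.8 Proof of Theorem 14

Fix $u$ with $\|u\|\le B$ and $L(u)<\infty$. Choose $b,k,M$ as in (5), and let $\delta$ be the largest power of two with $\delta\le\min\{1,B/k\}$.

Consider a clean group with metric $K$, candidate $w$, gain $c$ and empirical risk $L_M$. The vector $-g=-K^{-1}w$ is a subgradient of $\eta ML_M$ at $w$, and $g^\top Kg=\|w\|_K^2$. Thus
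$$\eta M\big(L_M(w)-L_M(u)\big)\le\langle g,u\rangle-\|w\|_K^2\le\tfrac12c-\tfrac12\|w\|_K^2.$$
The group's examples are independent of $K$, so Lemma 13 applies conditionally on $K$. We also have $\bar L_M\le L_M$, $\ln\det K\le\delta k$, and $7t/\sqrt M-t^2/(2\eta M)\le25\eta$ for all $t$. Therefore
$$\mathbb E\bar L(w)\le L(u)+\frac{\mathbb Ec}{2\eta M}+25\eta+\frac{9+\sqrt{3\delta k}}{\sqrt M}.$$
Average over the clean groups. Lemma 6, (5) and $\eta=B/\sqrt{\delta N}$ give
$$\mathbb E\min_{w\in\mathcal W}\bar L(w)\le L(u)+\frac{29B/\sqrt\delta+9\sqrt{2k}+k\sqrt{6\delta}}{\sqrt N}\le L(u)+C\sqrt{\frac{B^2+kB}N}.$$
Here $kB\le4sB+2B^2$. Finally, Lemma 10 with $e=\bar L/2\le1$ shows that VOTE adds at most $8\sqrt\beta+2/N$ in expectation. ◀

### A.9 Proof of Theorem 15

Put $B=1/\gamma\ge1$ and $M=m\lfloor n/k\rfloor$, so that $N/2\le kM\le N$.

*Most groups are fitted.* Take $Y=uu^\top$, with $(w_i,p_i)=(u,1)$ for clean groups and $(0,0)$ for the others. This is feasible for (2), so the optimum satisfies $\sum_i(1-p_i)\le f$. At most $2f$ groups thus have $p_i<1/2$. The set $J$ of clean groups with $p_i\ge1/2$ has size at least $k-3f=5k/8$. Whenever the majority vote errs, at least $k/8$ members of $J$ err. Its error is therefore at most $\frac8k\sum_{i\in J}\operatorname{err}(w_i)$.

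*Factorization.* The constraint $w_iw_i^\top\preceq Y$ means that $w_i=Y^{1/2}a'_i$ with $\|a'_i\|\le1$. Expressing the $a'_i$ in an orthonormal basis of their span, we can write $w_i=R^\top a_i$, where $R\in\mathbb R^{k\times d}$, $\|R\|_F\le B$, $a_i\in\mathbb R^k$ and $\|a_i\|\le1$.

*Perturbation.* We use a PAC-Bayes argument in the style of [15]. Set
$$\tau=\frac1{12\ln N},\qquad\kappa=\frac B\tau,\qquad\tau_1^2=\frac{\tau^2}{1+2k/\kappa},\qquad\Sigma=\big(\kappa I+RR^\top/\tau^2\big)^{-1}.$$
Let $Q$ be the law of $\theta=(J,\tilde R,\tilde a_1,\dots,\tilde a_k)$, where $\tilde R=R+\tau_1G$ and $\tilde a_i=a_i+\zeta_i$. Here $G$ has independent standard normal entries, and the $\zeta_i\sim\mathcal N(0,\Sigma)$ are independent of each other and of $G$. Put $w_i^\theta=\tilde R^\top\tilde a_i$. For a fixed $z$ with $\|z\|\le1$,
$$\langle w_i^\theta-w_i,z\rangle=\zeta_i^\top Rz+\tau_1a_i^\top Gz+\tau_1\zeta_i^\top Gz.$$
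The first two terms are centered normal with variance at most $\tau^2$, using $R^\top\Sigma R\preceq\tau^2I$ for the first. For the third term $X$, conditioning on $\zeta_i$ and using $\Sigma\preceq I/\kappa$ gives
$$\mathbb E\exp(\pm X/\tau)\le\Big(1-\frac1{\kappa+2k}\Big)^{-k/2}\le2.$$
Each of the three terms thus has absolute value at least $1/12$ with probability at most $4/N$. Hence
$$\Pr_Q\big[\,|\langle w_i^\theta-w_i,z\rangle|\ge1/4\,\big]\le12/N.\tag{6}$$

*Change of measure.* Define a prior $\pi$, independent of the data, with independent components. Its first component is a uniform subset of the clean groups, $\tilde R$ has $\mathcal N(0,\tau_1^2)$ entries, and $\tilde a_i\sim\mathcal N(0,I/\kappa)$. The formula for the divergence between normal laws, with $\kappa\Sigma\preceq I$ and $-\ln\det(\kappa\Sigma)\le B^2/(\kappa\tau^2)$, gives
$$\operatorname{KL}(Q\|\pi)\le k\ln2+\frac{B^2}{2\tau_1^2}+k\Big(\frac\kappa2+\frac{B^2}{2\kappa\tau^2}\Big)=k\ln2+\frac{B^2}{2\tau^2}+\frac{2kB}\tau=:\Gamma.$$
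Let $\phi(w,z)$ be the indicator of $\langle w,z\rangle\le1/4$, and let $\phi(w)$ be its mean over $z$. Define
$$\Xi(\theta)=\sum_{i\in J}\sum_{z\in Z_i}\Big(\tfrac12\phi(w_i^\theta)-\phi(w_i^\theta,z)\Big).$$
For a fixed $\theta$, the expectation of $\exp\Xi(\theta)$ over the data is at most $1$, because $\mathbb E_z\exp(-\phi(w,z))\le\exp(-\phi(w)/2)$. For every data set, the Donsker–Varadhan inequality gives $\mathbb E_Q\Xi\le\Gamma+\ln\mathbb E_\pi\exp\Xi$. By Jensen's inequality, the last term has nonpositive expectation over the data.

For $i\in J$, every $z\in Z_i$ has $\langle w_i,z\rangle\ge1/2$. So (6) gives $\mathbb E_Q\phi(w_i^\theta,z)\le12/N$ for these $z$, and also $\mathbb E_Q\phi(w_i^\theta)\ge\operatorname{err}(w_i)-12/N$. It follows that
$$\frac M2\,\mathbb E\sum_{i\in J}\operatorname{err}(w_i)\le\Gamma+18.$$
The majority vote has expected error at most $16(\Gamma+18)/(kM)\le32(\Gamma+18)/N$, which is the stated bound. ◀

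### A.10 Proof of Theorem 17

Let $D=\lfloor\gamma^{-2}\rfloor\ge4$ and $p=\min\{1/D,q\}$, with $q$ chosen below. For $\sigma\in\{-1,1\}^D$, let $P_\sigma$ give the example $(e_j,\sigma_j)$ probability $p$ for each $j<D$, and put the remaining mass on $(e_D,\sigma_D)$. Assumption 4 holds with $u=\sigma$. The total mass of the indices $j<D$ satisfies
$$(D-1)p\ge\tfrac12\min\{1,q/\gamma^2\}.$$
Draw $\sigma$ uniformly. It suffices to bound the error averaged over $\sigma$.

(i) Take $q=1/(4N)$. Each index $j<D$ is absent from all $2N$ examples with probability at least $1/2$. Its label is then predicted wrongly with probability $1/2$. The expected error is at least $(D-1)p/4$.

(ii) Take $q=(f+1)/(4N)$. By Markov's inequality, each index $j<D$ is held by at most $f$ workers with probability at least $1/2$, independently of $\sigma$. In that case at least $n-f$ inputs vanish in coordinate $j$ in every round. The model therefore gives $e_j$ the score $0$, and errs on it with probability at least $1/2$. The expected error is again at least $(D-1)p/4$.

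(iii) Take $q=1/(4m)$. Split the workers into one pivot and two sets of $s$ workers each. Draw the pivot's $2m$ examples from $P_\sigma$. Let $\sigma'$ agree with $\sigma$ on the indices that the pivot holds, and be uniform and independent elsewhere. Let the first set follow the protocol on examples from $P_\sigma$, and the second on examples from $P_{\sigma'}$.

This execution has two descriptions. In one, the distribution is $P_\sigma$ and the second set is Byzantine. In the other, it is $P_{\sigma'}$ and the first set is Byzantine. By symmetry, both are legitimate for an adversary that knows the pivot's examples in advance.

Each $j<D$ has $\sigma_j\ne\sigma'_j$ with probability at least $1/4$, and the output is then wrong on $e_j$ in one of the two descriptions. One of them therefore has expected error at least $(D-1)p/8$. ◀
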